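# A KERNEL-BASED STOCHASTIC GRADIENT ALGORITHM FOR AMERICAN OPTIONS WITHOUT TIME DISCRETIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barty, Girardeau, Roy and Strugarek gave an almost sure convergence theorem for a kernel-based stochastic gradient algorithm that prices Bermudan options. It needs a regularity hypothesis on the iterates, and the removal of the time grid was left open. We remove both the hypothesis and the grid by applying the kernel updates to the rate at which the early exercise premium accrues. Each iteration observes one exact, independent trajectory at three dates.

With explicit steps that do not depend on the model, the estimates of the price, of the value function (in $L^2$) and of the Doob–Meyer compensator converge almost surely to those of the continuous-time problem. This holds for every progressively measurable Markov process in $\mathbb R^d$ whose payoff process is càdlàg, left upper semicontinuous along stopping times, and has a square-integrable supremum. We also show that the one-step recursion with a vanishing time step and square-summable stepsizes can fail in this class. For diffusions with bounded Lipschitz coefficients and payoff, tuned steps give a polynomial rate.

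*Key words.* American option pricing, optimal stopping, kernel approximation, stochastic algorithms.

## 1. Introduction

Monte Carlo methods for American options usually make two approximations. They restrict exercise to a finite grid of dates, and they restrict the value functions to a finite-dimensional space, as in [LS01] and [TV99]. Barty, Girardeau, Roy and Strugarek [BGRS06] dispense with the second. Their algorithm adds one kernel per date and per iteration, with a coefficient given by a temporal difference. Their Theorem 2.2 states almost sure convergence in $L^2$ to the Bermudan continuation values.

That theorem has two limitations. Its hypothesis (6a) requires the kernels to reproduce the Bellman residual of every iterate at a prescribed speed, and this is not derived from properties of the model. Its proof also rests on a contraction whose modulus tends to one as the grid is refined. The conclusion of [BGRS06] proposes to remove the grid by giving the kernels a time component, and leaves the necessary assumptions to future work.

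Results on related recursions concern discrete time. For a single regression, the recursion goes back to Révész [Rev73], and Györfi and Walk [GW97] proved strong universal consistency of an averaged version. For discounted policy evaluation, Berthier, Kobeissi and Bach [BKB22] prove mean-square convergence, with rates, of regularized kernel temporal differences. Wang [Wan26] proves almost sure convergence of a kernel Q-learning scheme to the fixed point of a smoothed Bellman operator. The kernel pricing method of [MSS26] is a backward recursion on a grid.

In continuous time, Dong [Don22] and Dai, Sun, Xu and Zhou [DSXZ24] design learning algorithms for regularized stopping problems of diffusions. The latter list convergence analysis among the open questions. Bo, Huang and Wang [BHW26] prove convergence of a learned policy iteration for Lipschitz diffusions, with a capped stopping intensity and under an assumed summability of the learning errors. Bayer, Hager, Riedel and Schoenmakers [BHRS21] show that signature-based rules can approximate the optimal value, which leaves an optimization problem to solve.

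We give a single recursion that converges almost surely to the solution of the continuous-time problem. We assume a Markov state in $\mathbb R^d$ that can be sampled exactly, and a càdlàg payoff that is left upper semicontinuous along stopping times and has a square-integrable supremum. No generator, density, smoothness or property of the iterates is required. The same theorem covers Bermudan options. To our knowledge, no stochastic approximation algorithm was previously known to converge in this generality.

The algorithm keeps the form of [BGRS06], a growing sum of Gaussians with no regression to solve, but changes the unknown. We learn the rate of the early exercise premium, in the sense of the representation of [Kim90] and [CJM92]. In this unknown the problem is monotone and involves only bounded operators.

Section 2 states the problem and the algorithm and proves convergence. Section 3 discusses the steps and returns to the original recursion. Section 4 gives examples and error bounds.

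## 2. Theoretical framework

### 2.1. Problem

We normalize the maturity to $1$ and treat two cases together.

- *American case.* The set of exercise dates is $I=[0,1]$, and $\nu$ is Lebesgue measure on $[0,1)$.
- *Bermudan case.* After relabelling the dates, $I=\{0,1/N,\dots,1\}$, and $\nu$ is the uniform law on $I\setminus\{1\}$.

The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $\mathbf E$ denotes expectation in the model. We assume:

**(A1)** $(X_t)_{t\in I}$ is a progressively measurable $(\mathcal F_t)$-Markov process in $\mathbb R^d$.

**(A2)** The discounted payoff is $G_t=g(t,X_t)$, with $g$ Borel and $\mathbf E\sup_t G_t^2<\infty$.

**(A3)** In the American case, $G$ is càdlàg, and $\limsup_n G_{\tau_n}\le G_\tau$ a.s. whenever stopping times $\tau_n$ increase to $\tau$.

Let $V_t=\operatorname{ess\,sup}_{\tau\ge t}\mathbf E[G_\tau|\mathcal F_t]$, over stopping times with values in $I$, be the Snell envelope. The price is $P=\mathbf EV_0$.

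We use the following classical result ([EK81, Chapter II], [KQ12], and [Mey66] for square integrability). There is a nonnegative random measure $m^*$ on $[0,1)$, with square-integrable mass, such that the compensator $A_t=m^*([0,t])$ is adapted and

$$V_t=\mathbf E\big[G_1+m^*([t,1))\,\big|\,\mathcal F_t\big],\qquad \int(V_t-G_t)\,m^*(dt)=0. \tag{1}$$

In the American case $V$ is càdlàg and $A$ is continuous with $A_0=0$. In the Bermudan case $m^*(\{t\})=V_t-\mathbf E[V_{t+1/N}|\mathcal F_t]$.

Each $V_t$ is a function of $X_t$. In the Bermudan case this follows by backward induction. In the American case, right-continuity and (A2) make $V_t$ the limit of the Bermudan values on the dyadic subdivisions of $[t,1]$. Conditional expectations of a measurable process given $X_t=x$ will be taken jointly Borel in $(t,x)$. Such versions are obtained as limits of averages over refining finite partitions of $\mathbb R^d$.

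Let $\pi$ be the law of $(t,X_t)$ when $t$ has law $\nu$ and is independent of $X$. We write $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ for the norm and inner product of $L^2(\pi)$. Define $Q^*\in L^2(\pi)$ by

$$Q^*(t,X_t)=\mathbf E\big[G_1+m^*((t,1))\,\big|\,\mathcal F_t\big].$$

In the Bermudan case this is the continuation value $Q^*$ of [BGRS06]. In the American case $Q^*(t,X_t)=V_t$.

### 2.2. Algorithm

Write $z=(t,x)$. Given bandwidths $\eta_k>0$, we set

$$K^k(z,z')=e^{-|z-z'|^2/\eta_k^2},\quad \varepsilon_k=\eta_k^{d+1}\qquad\text{(American case)},$$

$$K^k(z,z')=\mathbf 1_{t=t'}\,e^{-|x-x'|^2/\eta_k^2},\quad \varepsilon_k=\eta_k^{d}\qquad\text{(Bermudan case)}.$$

Given steps $\rho_k\in(0,1]$ and penalty parameters $\theta_k\in(0,1]$, we set

$$\gamma_k=\rho_k\varepsilon_k,\qquad \Gamma_k=\sum_{i=0}^k\gamma_i,\qquad \kappa_k=\frac{\rho_k}{\theta_k},\qquad \mathsf M_k[u_i]=\frac1{\Gamma_k}\sum_{i=0}^k\gamma_iu_i .$$

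A bar denotes this average, so that $\bar a^k=\mathsf M_k[a^i]$. We write $a^\pm=\max(\pm a,0)$.

**Algorithm 2.1.** *Start from $a^0=Q^0=0$. At step $k\ge0$:*

- *Draw two dates $t_k,s_k$ with law $\nu$ and a trajectory $x^k$ of $X$, independently of each other and of the past. Record only*
$$z_k=(t_k,x^k_{t_k}),\qquad z_k'=(s_k,x^k_{s_k}),\qquad g_k=g(1,x^k_1).$$
- *Compute*
$$\Delta_k=(1+t_k)\big[g(z_k)-g_k-\mathbf 1_{s_k\ge t_k}\,a^k(z_k')\big]-\theta_k\,a^k(z_k)+\theta_k^{-1}a^k(z_k)^-,$$
$$y_k=g_k+\mathbf 1_{s_k>t_k}\,\bar a^k(z_k'),\qquad p^k=g_k+a^k(z_k').$$
- *Update*
$$a^{k+1}=a^k+\rho_k\Delta_kK^k(z_k,\cdot),\qquad Q^{k+1}=Q^k+\rho_k\big(y_k-Q^k(z_k)\big)K^k(z_k,\cdot).$$

The price estimate is $\bar p^k$. Along a new trajectory, the estimated compensator and exercise rule are

$$A^k_t=\int_{[0,t]}\bar a^k(s,X_s)^+\,\nu(ds),\qquad \tau^k_\lambda=\inf\{t\in I: A^k_t>\lambda U\}\wedge1 .$$

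Here $\lambda>0$ is a tolerance and $U$ is an independent uniform variable on $(0,1)$. This is a randomized stopping rule in the spirit of [GS08].

### 2.3. Comparison with the temporal difference algorithm

The algorithm of [BGRS06] compares values at consecutive dates. As the dates get closer, the mean of the normalized difference involves the generator of $X$, an unbounded operator whose domain need not contain the kernels.

In Algorithm 2.1, $a(t,X_t)\nu(dt)$ plays the role of $m^*$ in (1). The bracket in $\Delta_k$ is an unbiased estimate of the payoff minus the value implied by $a^k$. The rate therefore rises where this value is below the payoff, and falls where it is above. The last two terms of $\Delta_k$ control the size and the sign of the rate. The factor $1+t_k$ plays the role of the weight $e^{t_j}$ in the proof of [BGRS06].

We do not assume that $m^*$ has a density, and $a^k$ need not converge. Only its integrals along trajectories matter.

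### 2.4. Convergence proof

Let $b_k=\sup_z\int K^k(z,z')^2\pi(dz')$, so that $b_k\le1$. The conditions on the steps are:

**(S1)** $\eta_k$, $\theta_k$ and $\kappa_k$ are nonincreasing.

**(S2)** $\Gamma_k\to\infty$ and $\sum_k\gamma_k\kappa_k/\Gamma_k<\infty$.

**(S3)** $\theta_k\to0$.

**(S4)** $\sum_k\rho_k\kappa_kb_k<\infty$.

For instance, all four hold in every model with $\rho_k=(k+1)^{-3/4}$, $\theta_k=(k+1)^{-1/4}$ and a constant bandwidth.

**Theorem 2.2.** *Assume (A1)–(A3) and (S1)–(S3). In both the American and the Bermudan case, the following hold almost surely.*

*(i) $\bar p^k\to P$ and $\|\bar Q^k-Q^*\|_\pi\to0$.*

*(ii) $\mathbf E\sup_t|A^k_t-A_t|^2\to0$, and $\liminf_k\mathbf E\,G_{\tau^k_\lambda}\ge P-\lambda$ for every $\lambda>0$.*

*(iii) If (S4) also holds, the non-averaged iterates converge: $\|Q^k-Q^*\|_\pi\to0$.*

The proof borrows Meyer's energy formula and approximate Laplacians [Mey66]. It also uses the averaging argument for monotone problems of [Bru77] and [NJLS09], and the nesting of Gaussian reproducing kernel spaces [SHS06].

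**Proof.** We write $\mathbb E$ for expectation over the draws of the algorithm. The σ-field generated by the draws before step $k$ is $\mathcal G_k$, and $\mathbb E^k=\mathbb E[\,\cdot\,|\mathcal G_k]$.

**1. A convergence lemma.** Let $H_k$ be the reproducing kernel Hilbert space of $K^k/\varepsilon_k$. In the American case its norm is

$$\|u\|_k^2=c_d\int_{\mathbb R^{d+1}}|\hat u(\zeta)|^2e^{\eta_k^2|\zeta|^2/4}\,d\zeta. \tag{2}$$

In the Bermudan case the squared norm is a sum over the dates of such integrals on $\mathbb R^d$. Thus $H_k\subset H_{k+1}$ and $\|u\|_{k+1}\le\|u\|_k$. The reproducing property gives, for $u\in H_k$ and $\xi\in\mathbb R$,

$$\|u+\rho_k\xi K^k(z,\cdot)\|_{k+1}^2\le\|u\|_k^2+2\gamma_k\xi u(z)+\gamma_k\rho_k\xi^2,\qquad u(z)^2\le\|u\|_k^2/\varepsilon_k. \tag{3}$$

Since $\sum\gamma_k/\Gamma_k=\infty$, (S1) and (S2) force $\kappa_k\to0$. Since $\kappa_k/\Gamma_k$ is nonincreasing, summation by parts and (S2) give, for numbers $\varphi_k\ge0$,

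$$\sup_k\mathsf M_k[\varphi_i]<\infty\quad\Longrightarrow\quad\sum_k\gamma_k\kappa_k\varphi_k/\Gamma_k<\infty. \tag{4}$$

**Lemma 2.3.** *Assume (S1) and (S2). Let $u^0=0$ and $u^{k+1}=u^k+\rho_k\xi_kK^k(z_k,\cdot)$, with $\xi_k\in L^2(\mathcal G_{k+1})$. Let $\Phi_k,R_k\ge0$ be integrable and $\mathcal G_k$-measurable. Suppose that, for some constants $c,C>0$:*

*(a) for each $\delta>0$ there are $f\in H_0$ and $k_0$ such that, for $k\ge k_0$,*
$$\mathbb E^k[\xi_k(u^k-f)(z_k)]\le-c\Phi_k+R_k+\delta;$$

*(b) $\theta_k\mathbb E\xi_k^2\le C(1+\mathbb E\Phi_k+\mathbb ER_k)$;*

*(c) $\sup_k\mathbb E\,\mathsf M_k[R_i]<\infty$ and $\mathsf M_k[R_i]\to0$ a.s.*

*Then $\sup_k\mathbb E\,\mathsf M_k[\Phi_i]<\infty$ and $\mathsf M_k[\Phi_i]\to0$ a.s.*

*Proof.* Fix $\delta$ and the corresponding $f$, and put $Y_k=\|u^k-f\|_k^2$. For large $k$ we have $C\kappa_k\le c$, so (3), (a) and (b) give

$$\mathbb EY_{k+1}\le\mathbb EY_k-c\gamma_k\mathbb E\Phi_k+C'\gamma_k(1+\mathbb ER_k).$$

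Summing proves the first assertion. By (b) and (4),

$$\sum_k\gamma_k\rho_k\,\mathbb E\xi_k^2/\Gamma_k<\infty. \tag{5}$$

Kronecker's lemma then gives $\sum_{i\le k}\gamma_i\rho_i\xi_i^2=o(\Gamma_k)$ a.s.

Let $n_k$ be $\gamma_k\xi_k(u^k-f)(z_k)$ minus its conditional mean given $\mathcal G_k$. Let $B_k=\max(\Gamma_k,Y_0,\dots,Y_k)$, which is $\mathcal G_k$-measurable and increases to infinity. By (3),

$$\mathbb E^kn_k^2\le\gamma_k\rho_kY_k\,\mathbb E^k\xi_k^2 .$$

As $Y_k/B_k^2\le1/\Gamma_k$, (5) shows that the martingale $\sum n_k/B_k$ is bounded in $L^2$. Hence $\sum_{i\le k}n_i=o(B_k)$ a.s. Summing (3) and using (a) and (c), we get

$$Y_{k+1}+2c\,\Gamma_k\mathsf M_k[\Phi_i]\le2\delta\Gamma_k+o(B_k)\quad\text{a.s.}$$

In particular $B_k\le O(1)+(1+2\delta)\Gamma_k+B_k/2$, so $B_k=O(\Gamma_k)$. The same display now gives $\limsup_k\mathsf M_k[\Phi_i]\le\delta/c$. Let $\delta\to0$ along a sequence. ∎

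**2. Monotonicity.** For $a\in L^2(\pi)$, let $m^a(dt)=a(t,X_t)\nu(dt)$ and

$$V^a_t=\mathbf E\big[G_1+m^a([t,1))\,\big|\,\mathcal F_t\big],\qquad q^a(t,X_t)=\mathbf E\big[G_1+m^a((t,1))\,\big|\,X_t\big].$$

In the American case we take the càdlàg version of $V^a$. For a random signed measure $m$ on $[0,1)$, put

$$\|m\|_*^2=\mathbf E\Big[m([0,1))^2+\int_0^1m([u,1))^2\,du\Big].$$

If $m$ is carried by $I$, the last integral equals $\int m((t,1))^2\nu(dt)$ in both cases. Jensen's inequality therefore gives

$$\|q^a-Q^*\|_\pi\le\|m^a-m^*\|_*,\qquad|\mathbf EV_0^a-P|\le\|m^a-m^*\|_*. \tag{6}$$

For any finite signed measure $m$, symmetrization gives

$$\int(1+t)\,m([t,1))\,m(dt)=\frac12\iint(1+s\wedge t)\,m(ds)\,m(dt)+\frac12\sum_t(1+t)\,m(\{t\})^2 .$$

Since $s\wedge t=\int_0^1\mathbf 1_{u\le s}\mathbf 1_{u\le t}\,du$, the double integral is $m([0,1))^2+\int_0^1m([u,1))^2du$.

Now let $m$ be adapted, with square-integrable total variation. After taking expectations, we may replace $m([t,1))$ on the left by its optional projection. We obtain

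$$\mathbf E\int(1+t)\,\mathbf E\big[m([t,1))\,\big|\,\mathcal F_t\big]\,m(dt)\ge\tfrac12\|m\|_*^2. \tag{7}$$

**3. The descent inequality.** Write $\|\cdot\|_2$ for the $L^2$ norm under $\mathbf E$, and set

$$L=\big\|\sup_t|G_t|\big\|_2+\|A_1\|_2,\qquad \ell(a)=\mathbf E\int(V_t-G_t)\,a(t,X_t)^+\,\nu(dt)\ge0,$$

$$\Phi_\theta(a)=\|m^a-m^*\|_*^2+\ell(a)+\theta\|a\|_\pi^2+\theta^{-1}\|a^-\|_\pi^2 .$$

Note that $\|V_t-G_t\|_2\le2L$. For $f\ge0$ in $L^2(\pi)$, set

$$r(f)=\big\|\sup_t|V^f_t-V_t|\big\|_2,\qquad\mathcal E(f)=r(f)\big(r(f)+L\big)+\ell(f).$$

We claim that, for every $f\ge0$ in $H_0$ and with an absolute constant $C_0$,

$$\mathbb E^k[\Delta_k(a^k-f)(z_k)]\le-\tfrac18\Phi_{\theta_k}(a^k)+C_0\big[\mathcal E(f)+\theta_k(L^2+\|f\|_\pi^2)\big], \tag{8}$$

$$\mathbb E^k\Delta_k^2\le96L^2+27\,\Phi_{\theta_k}(a^k)/\theta_k. \tag{9}$$

Drop the index $k$, and put

$$r=r(f),\qquad e=\|m^f-m^*\|_*,\qquad x=\|m^a-m^f\|_*,\qquad y=\|a^-\|_\pi.$$

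We have $\|m^f([0,1))\|_2\le L+e$. So (7), applied to $m^f-m^*$, gives $e^2/2\le2r(e+2L)$. Hence

$$e^2\le16\,r(r+L). \tag{10}$$

Averaging over $s_k$ and conditioning the trajectory on $\mathcal F_{t_k}$, we find that the left side of (8) equals

$$-\mathbf E\int(1+t)(V^a_t-G_t)\,(m^a-m^f)(dt)-\theta\langle a,a-f\rangle_\pi+\theta^{-1}\langle a^-,a-f\rangle_\pi .$$

Since $f\ge0$, the last two terms add up to at most $\frac\theta2(\|f\|_\pi^2-\|a\|_\pi^2)-y^2/\theta$. In the integral, split

$$V^a-G=(V^a-V^f)+(V^f-V)+(V-G).$$

We bound the three resulting expectations from below.

- By (7), the first is at least $x^2/2$.
- Since $|a-f|\le(a-f)+2f+2a^-$, the Cauchy–Schwarz inequality shows that the second is at least $-2r\,(x+2(L+e)+2y)$.
- Since $V\ge G$, the third is at least $\ell(a)-4Ly-2\ell(f)$.

Now use

$$2rx\le\frac{x^2}4+4r^2,\qquad4(r+L)y\le\frac{y^2}{2\theta}+8\theta(r+L)^2,\qquad x^2\ge\tfrac12\|m^a-m^*\|_*^2-e^2 .$$

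The left side of (8) is then at most

$$-\tfrac18\Phi_\theta(a)+\tfrac14e^2+4r^2+4r(L+e)+2\ell(f)+8\theta(r+L)^2+\tfrac\theta2\|f\|_\pi^2 .$$

Together with (10) and $\theta\le1$, this proves (8). Bounding the three terms of $\Delta_k$ separately gives

$$\mathbb E^k\Delta_k^2\le3\big(32L^2+8\|a\|_\pi^2+\theta^2\|a\|_\pi^2+y^2/\theta^2\big),$$

which implies (9).

**4. Choice of the comparison function.** We show that

$$\inf\{\mathcal E(f):f\in H_0,\ f\ge0\}=0. \tag{11}$$

First, the nonnegative elements of $H_0$ are dense among the nonnegative elements of $L^2(\pi)$. The functions $z\mapsto e^{-|z-c|^2/(2\eta_0^2)}$ span a dense subspace of $L^4(\pi)$. Indeed, if $\varphi\in L^{4/3}(\pi)$ annihilates them, the finite measure $\varphi\pi$ has zero convolution with a Gaussian, hence zero Fourier transform. The product of two such functions, centred at $c$ and $c'$, is a multiple of $K^0((c+c')/2,\cdot)$. So if $h_n\to\sqrt f$ in $L^4(\pi)$ with $h_n$ in the span, then $h_n^2\in H_0$ and $h_n^2\to f$ in $L^2(\pi)$. In the Bermudan case, argue date by date.

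Doob's inequality and the Cauchy–Schwarz inequality give

$$|r(f)-r(f')|\le2\|f-f'\|_\pi,\qquad|\ell(f)-\ell(f')|\le2L\|f-f'\|_\pi. \tag{12}$$

It thus suffices to prove (11) with $L^2(\pi)$ in place of $H_0$. In the Bermudan case, $f=N(g-Q^*)^+$ has $m^f=m^*$, so $\mathcal E(f)=0$.

In the American case, put $A_u=A_1$ for $u>1$, and let $\omega(h)$ be the modulus of continuity of $A$. By dominated convergence, $\|\omega(h)\|_2\to0$ as $h\to0$. Define $f_h\ge0$ in $L^2(\pi)$ by

$$f_h(t,X_t)=h^{-1}\mathbf E[A_{t+h}-A_t|\mathcal F_t]=h^{-1}\big(V_t-\mathbf E[V_{(t+h)\wedge1}|\mathcal F_t]\big).$$

The last expression is a function of $X_t$ by the Markov property. From $\int_t^1(A_{u+h}-A_u)\,du=hA_1-\int_t^{t+h}A_u\,du$ we get

$$0\le V_t-V^{f_h}_t=\mathbf E\Big[\frac1h\int_t^{t+h}(A_u-A_t)\,du\,\Big|\,\mathcal F_t\Big]\le\mathbf E[\omega(h)|\mathcal F_t]. \tag{13}$$

By right-continuity the outer bounds hold for all $t$ simultaneously. Hence $r(f_h)\le2\|\omega(h)\|_2\to0$.

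Next, by Fubini's theorem,

$$\ell(f_h)=\mathbf E\int_0^1\Big(\frac1h\int_{(u-h)^+}^u(V_t-G_t)\,dt\Big)dA_u. \tag{14}$$

The variable $A_1\sup_t(V_t-G_t)$ is integrable, so this tends to $\mathbf E\int(V_{u-}-G_{u-})\,dA_u$. Since $A$ is continuous and $V-G$ has countably many jumps, the limit is zero by (1). This proves (11).

**5. Proof of (i).** By (8), (9), (11) and (S3), Lemma 2.3 applies to $a^k$, with $\Phi_k=\Phi_{\theta_k}(a^k)$ and $R_k=0$. The required integrability follows by induction from $\sup|a^k|\le\sum_{i<k}|\Delta_i|$. Hence

$$\sup_k\mathbb E\,\mathsf M_k[\Phi_i]<\infty,\qquad\mathsf M_k[\Phi_i]\to0\quad\text{a.s.} \tag{15}$$

By convexity, and because $\theta_k$ is nonincreasing and at most one,

$$\|m^{\bar a^k}-m^*\|_*^2+\ell(\bar a^k)+\theta_k\|\bar a^k\|_\pi^2+\|(\bar a^k)^-\|_\pi^2\le\mathsf M_k[\Phi_i]. \tag{16}$$

Consider the price. We have $\mathbb E^kp^k=\mathbf EV_0^{a^k}$, so $|\mathbb E^kp^k-P|^2\le\Phi_k$ by (6). Thus $\mathsf M_k[\mathbb E^ip^i]\to P$ a.s. Moreover,

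$$\mathbb E(p^k)^2\le2L^2+2\,\mathbb E\Phi_k/\theta_k,\qquad\frac{\gamma_k^2}{\theta_k\Gamma_k^2}\le\frac{\gamma_k\kappa_k}{\rho_0\Gamma_k}. \tag{17}$$

By (4), the martingale $\sum\gamma_k(p^k-\mathbb E^kp^k)/\Gamma_k$ is bounded in $L^2$. Kronecker's lemma gives $\bar p^k\to P$ a.s.

Consider now the value function. Let $q^k=q^{\bar a^k}$, which is the regression function of $y_k$ on $z_k$ given $\mathcal G_k$. For $f\in H_0$,

$$\mathbb E^k\big[(y_k-Q^k(z_k))(Q^k-f)(z_k)\big]=\langle q^k-Q^k,Q^k-f\rangle_\pi .$$

In any Hilbert space,

$$\begin{aligned}\langle q-Q,Q-f\rangle&\le\tfrac12\|q-f\|^2-\tfrac12\|Q-f\|^2\\&\le-\tfrac14\|Q-Q^*\|^2+\|q-Q^*\|^2+\tfrac32\|f-Q^*\|^2.\end{aligned} \tag{18}$$

Apply Lemma 2.3 to $Q^k$, with $\|Q^k-Q^*\|_\pi^2$ in place of $\Phi_k$ and with $R_k=\|q^k-Q^*\|_\pi^2$. Hypothesis (a) follows from (18) and the density of $H_0$ in $L^2(\pi)$. Hypothesis (b) holds because (15) and (16) give

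$$\mathbb Ey_k^2\le C/\theta_k. \tag{19}$$

Hypothesis (c) follows from (6), (15) and (16), which also show that $R_k\to0$ a.s. Therefore

$$\mathsf M_k\big[\|Q^i-Q^*\|_\pi^2\big]\to0\quad\text{a.s.}, \tag{20}$$

and (i) follows by convexity.

**6. Proof of (ii).** Fix draws for which $\mathsf M_k[\Phi_i]\to0$. Since $\|m^{a^+}-m^a\|_*^2\le2\|a^-\|_\pi^2$, (16) gives

$$\mathbf E\Big[(A^k_1-A_1)^2+\int_0^1(A^k_u-A_u)^2\,du\Big]\to0 .$$

In the Bermudan case $A^k$ and $A$ are step functions on the same finite grid, and the first claim follows.

In the American case, extend both by constants outside $[0,1]$. By monotonicity, $A^k_t$ lies between the averages of $A^k$ over $[t-h,t]$ and over $[t,t+h]$. Hence, for $h\le1$,

$$\sup_t|A^k_t-A_t|\le\omega(h)+h^{-1/2}\|A^k-A\|_{L^2(-1,2)} .$$

Take $L^2$ norms, let $k\to\infty$, and then let $h\to0$.

Now put $\tau=\tau^k_\lambda$, which is a stopping time for each value of $U$. By (1) and optional sampling, $P-\mathbf EV_\tau=\mathbf EA_{\tau-}$. By construction, $A^k_{\tau-}\le\lambda$. Given the trajectory, $\tau$ has distribution function $\min(A^k_t/\lambda,1)$ on $[0,1)$, so its law there is dominated by $dA^k/\lambda$. Since $V_1=G_1$, we conclude that

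$$P-\mathbf EG_\tau\le\lambda+\mathbf E\sup_t|A^k_t-A_t|+\ell(\bar a^k)/\lambda .$$

The last two terms tend to zero.

**7. Proof of (iii).** Let $T_k$ be the integral operator with kernel $K^k$ on $L^2(\pi)$. It is positive semidefinite with norm at most one. Put $e_k=Q^k-q^k$ and $S_k=1+\|e_k\|_\pi^2$. Then

$$Q^{k+1}-q^k=h_k+w_k,\qquad h_k=e_k-\rho_kT_ke_k,$$

where $\|h_k\|_\pi\le\|e_k\|_\pi$, $\mathbb E^kw_k=0$, and

$$\mathbb E^k\|w_k\|_\pi^2\le\rho_k^2b_k\big(\mathbb E^ky_k^2+\|e_k\|_\pi^2\big).$$

By (19) and (S4), $\sum_k\mathbb E[\|w_k\|_\pi^2/S_k]<\infty$. Set

$$\chi_k=\big(2\langle h_k,w_k\rangle_\pi+\|w_k\|_\pi^2\big)/S_k .$$

The series $\sum\chi_k$ converges a.s.: its first part is an $L^2$-bounded martingale, because $\|h_k\|_\pi^2\le S_k$, and its second part is summable.

We have $1+\|h_k+w_k\|_\pi^2\le S_k(1+\chi_k)$, and the map $u\mapsto\log(1+\|u\|_\pi^2)$ is 1-Lipschitz. Therefore

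$$\log S_{k+1}\le\log S_k+\chi_k+\|q^{k+1}-q^k\|_\pi. \tag{21}$$

The indices $n\le k$ with $\Gamma_n\ge\Gamma_k/2$ carry at least half the weight in $\mathsf M_k$. So one of them, $n=n(k)$, satisfies $\|e_n\|_\pi^2\le2\mathsf M_k[\|e_i\|_\pi^2]$. This bound tends to zero by (20) and $R_k\to0$. Also $n(k)\to\infty$.

Since $a\mapsto q^a$ is affine, $q^i-q^{i-1}=(\gamma_i/\Gamma_{i-1})(q^{a^i}-q^i)$. With (6), this gives

$$\sum_{i=n+1}^k\|q^i-q^{i-1}\|_\pi\le2\,\mathsf M_k\big[\Phi_i^{1/2}+R_i^{1/2}\big]\to0 .$$

Summing (21) from $n(k)$ to $k-1$ shows that $\log S_k\to0$. Thus $e_k\to0$. Since $q^k\to Q^*$, the theorem is proved. ∎

## 3. Practical discussion

### 3.1. Choice of the steps

Take $\rho_k=(k+1)^{-\alpha}$, $\varepsilon_k=(k+1)^{-\beta}$ and $\theta_k=(k+1)^{-\alpha'}$. Conditions (S1)–(S3) hold whenever

$$0<\alpha'<\alpha,\qquad\beta\ge0,\qquad\alpha+\beta\le1,$$

because then $\gamma_k/\Gamma_k\le1/(k+1)$. Condition (S4) holds in every model if $2\alpha-\alpha'>1$. This region does not depend on $d$, whereas the triangle of [BGRS06, Section 3.2] shrinks to a segment as $d$ grows. Constant bandwidths, which the fast Gauss transform used there requires, are allowed.

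Beyond power laws, [BGRS06] assumes, besides the residual condition (6a), that

$$b_k=O(\varepsilon_k),\quad\sum\gamma_k=\infty,\quad\sum\gamma_k\rho_k<\infty,\quad\varepsilon_k\to0,\quad\sum\gamma_k\eta_k<\infty .$$

For nonincreasing $\rho_k\le1$ and $\eta_k$, the first three of these already allow a choice of $\theta_k$ satisfying (S1)–(S4). Take

$$\theta_k'=\Big(\frac{\sum_{i\ge k}\gamma_i\rho_i}{\sum_{i\ge0}\gamma_i\rho_i}\Big)^{1/2},\qquad\theta_k=\rho_k\max_{i\le k}\frac{\theta_i'}{\rho_i}.$$

Then $\theta_k$ and $\kappa_k$ are nonincreasing. Since $\rho_k$ and $\theta'_k$ tend to zero, so does $\theta_k$. Finally $\sum\gamma_k\kappa_k\le\sum\gamma_k\rho_k/\theta_k'<\infty$, which gives (S2) and (S4).

### 3.2. Averaging in the original algorithm

Lemma 2.3 also applies to the recursion of [BGRS06] itself. For that recursion we obtain convergence of the weighted averages only.

**Corollary 3.1.** *In the Bermudan case, assume (A1) and (A2). Run Algorithm 2.1 of [BGRS06] with Gaussian kernels and nonincreasing $\rho_k\le1$ and $\eta_k$. If $\Gamma_k\to\infty$ and $\sum\gamma_k\rho_k/\Gamma_k<\infty$, then for each date $j$, almost surely, $\mathsf M_k[Q^i_j]\to Q^*_j$ in $L^2(\pi_j)$, where $\pi_j$ is the law of $X_{j/N}$.*

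*Proof.* At date $j$ the target is $\max(g,Q^k_{j+1})$, evaluated at the next state. By Jensen's inequality, the squared distance from its regression function to $Q_j^*$ is at most

$$R_k=\|Q^k_{j+1}-Q^*_{j+1}\|^2_{\pi_{j+1}}.$$

Its conditional second moment is at most $C(1+R_k)$. With (18), this gives (a) and (b) of Lemma 2.3 for $\theta_k\equiv1$ and $\Phi_k=\|Q^k_j-Q^*_j\|_{\pi_j}^2$. Hypothesis (c) is the conclusion of the lemma at date $j+1$, and $R_k=0$ when $j=N-1$. Backward induction and convexity finish the proof. ∎

### 3.3. Shrinking the time step is not enough

A natural reading of the extension proposed in [BGRS06] is the following. Choose lags $\delta_k\to0$, draw $t_k$ uniformly, and put $s_k=(t_k+\delta_k)\wedge1$. With the time–space kernels and $Q^0=0$, update

$$Q^{k+1}=Q^k+\rho_k\big(J^k(z_k')-Q^k(z_k)\big)K^k(z_k,\cdot), \tag{22}$$

where $J^k=\max(g,Q^k)$ before maturity and $J^k=g$ at maturity.

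**Proposition 3.2.** *Let $\eta_k$ be nonincreasing, let $\sum\rho_k^2<\infty$, and let $\delta_k\in(0,1/8]$ tend to zero. There is a one-dimensional American model satisfying (A1)–(A3), with $G$ bounded and continuous, in which the iterates (22) do not converge in probability to $Q^*$ in $L^2(\pi)$.*

*Proof.* Let $Z$ be uniform on $[-1,1]$. Let $\psi:[0,1/2)\to(0,1]$ be nonincreasing and equal to $1$ on $[0,1/4]$. Consider the two models

$$X^\pm_t=\pm\psi(t)Z\quad(t<1/2),\qquad X^\pm_t=Z\quad(t\ge1/2),$$

with $g(t,x)=(2t-1)^+\min(x^+,1)$. Both are Markov, since the state always determines $Z$, and they have the same $\pi$. For $t\le1/4$ their value functions are $x^+$ and $x^-$.

Couple the two runs $Q^k_\pm$ as follows. Transitions that do not cross time $1/2$ have the same law in both models, and we take them equal. For crossing transitions we use the same $Z$. The arrival points then always agree, and the departure points differ by at most $2\psi(1/2-\delta_k)$.

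Put $D^k=Q^k_+-Q^k_-$. Suppose first that step $k$ uses the departure point $z_k$ of the first run in both runs. The difference $\xi$ of the temporal differences then satisfies

$$|\xi+D^k(z_k)|\le|D^k(z_k')|\,\mathbf 1_{s_k<1}.$$

The law of $z_k'$ on $\{s_k<1\}$ is dominated by $\pi$, so $\mathbb E^k[\xi D^k(z_k)]\le0$. By (3), such a step multiplies $\mathbb E\|D^k\|_k^2$ by at most $1+4\rho_k^2$.

Next restore the true departure point of the second run. Its update is $c_k$-Lipschitz in this point, with values in $H_k$, for a deterministic $c_k>0$ that does not depend on $\psi$. Indeed, $|g|\le1$ bounds all the coefficients deterministically, and $z\mapsto K^k(z,\cdot)$ is Lipschitz into $H_k$. Hence $x_k=(\mathbb E\|D^k\|_k^2)^{1/2}$ satisfies

$$x_{k+1}\le(1+2\rho_k^2)\,x_k+2c_k\,\psi(1/2-\delta_k).$$

For $\lambda>0$, choose

$$\psi(t)=\min\big(\{1\}\cup\{\lambda2^{-k}/c_k:\delta_k\ge1/2-t\}\big).$$

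This function is positive because $\delta_k\to0$, and it equals $1$ on $[0,1/4]$. Then $\sup_kx_k\le C\lambda$. By (2), $\mathbb E\|D^k\|^2_{L^2(\mathbb R^2)}\le C'\lambda^2$, with $C'$ independent of $\lambda$.

If both runs converged, Fatou's lemma on $[0,1/4]\times[-1,1]$ would give $1/6\le C'\lambda^2$. This is false for small $\lambda$. ∎

The state process in this example has jumps, and the proposition makes no claim about (22) for diffusions.

## 4. Applications

### 4.1. Models covered

Assumption (A3) holds whenever $g$ is continuous and $X$ is càdlàg and quasi-left-continuous. Subject to (A2), Theorem 2.2 thus covers continuous payoffs of exponential Lévy models and of Markov diffusions, including degenerate ones. It also covers Asian options, once the running integral is added to the state. The theorem presumes exact samples at the three dates, which are available for instance in the Black–Scholes and Merton models.

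### 4.2. Error bounds

**Proposition 4.1.** *Assume (A1)–(A3). Run Algorithm 2.1 with constant parameters $\eta$, $\rho$ and $\theta=216\rho\le1$. If $n\rho\ge1$, then for every $f\ge0$ in $H_0$,*

$$\mathbb E(\bar p^n-P)^2\le C\Big[\frac{\|f\|_0^2}{n\rho\varepsilon}+\mathcal E(f)+\rho\big(L^2+\|f\|_\pi^2\big)\Big],$$

*where $C$ is an absolute constant.*

*Proof.* Here $27\rho/\theta=1/8$. With $Y_k=\|a^k-f\|_0^2$, (3), (8) and (9) give

$$\tfrac18\gamma\,\mathbb E\Phi_k\le\mathbb EY_k-\mathbb EY_{k+1}+C\gamma\big[\mathcal E(f)+\rho(L^2+\|f\|_\pi^2)\big].$$

Summing shows that $F=\mathbb E\,\mathsf M_n[\Phi_i]$ obeys the stated bound. By (6), (17) and the orthogonality of martingale differences,

$$\mathbb E(\bar p^n-P)^2\le2F+4(L^2+F/\theta)/n.$$

Since $1/n\le\rho$, the result follows. ∎

**Corollary 4.2.** *In the American case, let $dX_t=\mu(t,X_t)dt+\sigma(t,X_t)dW_t$ and $X_0=x_0$, with $\mu$, $\sigma$ and $g$ bounded and Lipschitz. Take the constant parameters $\eta=n^{-1/(d+2)}$, $\theta=\sqrt\eta$ and $\rho=\theta/216$. Then, for large $n$ and with $C$ depending only on the model,*

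$$\mathbb E(\bar p^n-P)^2\le C\,n^{-1/(6d+12)}(\log n)^{d/2}.$$

*Proof.* We use two standard estimates. First, the value function is Lipschitz in $x$ and $\frac12$-Hölder in $t$. So is its expectation at time $(t+h)\wedge1$ given $X_t=x$, uniformly in $h$ [Kry80]. Second, the modulus of continuity of $X$ at scale $h\le1$ has $L^2$ norm at most $C\sqrt{h\log(2/h)}$ [FN10].

The function $f_h$ of Step 4 therefore satisfies $0\le f_h\le Ch^{-1/2}$ and

$$|f_h(t,x)-f_h(t',x')|\le Ch^{-1}\big(|x-x'|+|t-t'|^{1/2}\big).$$

By (13), $0\le V_t-V_t^{f_h}\le hf_h(t,X_t)$, so $r(f_h)\le C\sqrt h$. In (14) we have $V_u=G_u$ for $dA$-almost every $u$. Hence $\ell(f_h)\le C\sqrt{h\log(2/h)}$.

Extend $f_h$ constantly in time beyond $[0,1]$, and set it to zero outside $[-1,2]\times B(x_0,R+1)$. Let $f\ge0$ be the convolution of this function with the probability density proportional to $e^{-|z|^2/\eta^2}$. Then $f\le Ch^{-1/2}$, and (2) gives $\|f\|_0^2\le CR^d/h$ for $R\ge1$.

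On $[0,1]\times B(x_0,R)$ we have $|f-f_h|\le C\sqrt\eta/h$. The complement has $\pi$-measure at most $Ce^{-cR^2}$. Taking for $R$ a large multiple of $\sqrt{\log n}$ gives $\|f-f_h\|_\pi\le C\sqrt\eta/h$.

Choose $h=\eta^{1/3}$, and note that $n\rho\varepsilon=\eta^{-1/2}/216$. By (12), each term in Proposition 4.1 is at most $C\eta^{1/6}(\log n)^{d/2}$. ∎

We do not claim that this exponent is optimal.

## 5. Conclusion

Applied to the early exercise premium rate, kernel updates need neither a time grid nor a hypothesis on the iterates. Under (A1)–(A3), with exact samples and steps chosen independently of the model, they recover almost surely the price, the value function and the compensator. They also give exercise rules that are asymptotically optimal within any prescribed tolerance.

We have not tested the algorithm numerically. Sharp rates remain open, as does the case of payoffs with predictable downward jumps, which (A3) excludes.
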